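\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{The Optimal Exponent of Distributed Hypothesis Testing for General Finite-Alphabet Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers Distributed Hypothesis Testing (DHT) for finite-alphabet sources that need not be stationary or ergodic. For such sources, Adamou, Dupraz, and Matsumoto gave an achievable Type-II error exponent. We give an information-spectrum formula for the optimal exponent, at every rate and every Type-I error level $\epsilon$. For each test channel, the formula removes the penalty term of their bound and sharpens its binning term. For i.i.d. sources, it contains the Kochman--Wang exponent. We then evaluate the optimum for stationary sources. Suppose that the null hypothesis is $\beta$-mixing or irreducible hidden Markov, and that the alternative is quasi-Bernoulli, \emph{e.g.}, a Markov chain with positive transitions. At every positive rate, the exponent is then a step function of $\epsilon$ that can jump only at multiples of $1/d$, where the integer $d$ depends on the null hypothesis alone. We give a multi-letter formula for each step, show that all $d$ steps can differ, and prove the strong converse when both hypotheses are quasi-Bernoulli.
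\end{abstract}

\section{Introduction}
A sensor that reports over a rate-limited link often serves only to help a remote receiver take a decision. Distributed hypothesis testing (DHT) models this situation~\cite{AC,Han87}. An encoder describes a source $\bX$ at rate $R$. A decoder, which observes $\bY$, must tell whether the pair has law $P$ (hypothesis $H_0$) or $Q$ (hypothesis $H_1$). One seeks the largest exponent of the Type-II error when the Type-I error is at most $\epsilon$.

For i.i.d. sources, Ahlswede and Csisz\'ar~\cite{AC} expressed the optimal exponent as a multi-letter divergence. They also proved the strong converse, \emph{i.e.}, that the exponent does not depend on $\epsilon$, when $Q$ is positive. Their single-letter lower bound was improved by Han~\cite{Han87}, by Shimokawa, Han, and Amari~\cite{SHA}, and by Kochman and Wang~\cite{KW}. The decision rule of~\cite{KW} is optimal for the random binning encoder~\cite{Wang}, although this encoder can itself be suboptimal~\cite{Wat}. Single-letter solutions are known for testing against independence~\cite{AC}, against conditional independence~\cite{RW}, and, recently, against dependence~\cite{WW}.

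Less is known beyond the i.i.d. model. Vu~\cite{Vu} treats mixtures of i.i.d. laws against mixtures of product laws, where the exponent can depend on $\epsilon$. One-shot achievability bounds for testing against independence appear in~\cite{Guo}. The closest work is that of Adamou, Dupraz, and Matsumoto~\cite{ADM}. For general sources with the same marginals under both hypotheses, their main theorem states that each test channel achieves
\begin{align}
\min\big\{&R-\overline I(\bX;\bU)+\underline I(\bU;\bY),\notag\\
&\underline D(P_{\bU\bY}\|Q_{\bU\bY})-\big(\overline I(\bX;\bU)-\underline I(\bX;\bU)\big)\big\}.\label{adm}
\end{align}
This bound has no matching converse. It never exceeds $R$, it pays a penalty when the information density of $(\bX,\bU)$ does not concentrate, and its i.i.d. specialization does not include the improvements of~\cite{Han87,SHA,KW}.

In this paper, we replace~\eqref{adm} by a necessary and sufficient condition, valid for all finite-alphabet sources and all $\epsilon\in[0,1)$ (Theorem~\ref{th1}). It is at least as strong as~\eqref{adm} for every test channel, and it has no penalty term. We then extend both results of Ahlswede and Csisz\'ar to stationary sources at positive rates. At $\epsilon=0$, their divergence formula holds for every ergodic null and every hidden Markov alternative (Proposition~\ref{erg}). The strong converse takes a different form. If the null satisfies an absolute continuity condition and the alternative is quasi-Bernoulli, the exponent depends on $\epsilon$ only through $\lceil(1-\epsilon)d\rceil$ for an integer $d$, and we identify each of its values (Theorem~\ref{th2}). The alternative need not make $\bX$ and $\bY$ independent. Our characterizations are multi-letter, and we do not solve the single-letter problem for i.i.d. sources.

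Section~\ref{problem} introduces the source models and the DHT problem. Section~\ref{main} states the two theorems, which are proved in Sections~\ref{proof1} and~\ref{proof2}. Section~\ref{examples} treats particular sources.

\section{Problem statement}\label{problem}
The alphabets $\cX$ and $\cY$ are finite and logarithms are natural. We write $\llbracket 1,n\rrbracket=\{1,\dots,n\}$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

\subsection{General Sources}
Following~\cite{HanBook}, the two hypotheses are arbitrary sequences of distributions $P_n$ and $Q_n$ of $(X^n,Y^n)\in\cX^n\times\cY^n$. They need not be consistent in $n$, and their marginals may differ. We usually omit the index $n$.

In the stationary case, $P$ and $Q$ are laws of a two-sided process $Z_t=(X_t,Y_t)$, invariant under the shift $T$, and $\bX=(X_t)_{t\in\mathbb Z}$. For this case only, we use the following conditions, in which $C\ge1$ and $z,z'$ range over finite words.
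\begin{itemize}
\item[(A1)] $Q(zz')\le C\,Q(z)Q(z')$.
\item[(A2)] $Q(zz')\ge C^{-1}Q(z)Q(z')$, and every letter has $Q$-probability at least $q_0>0$.
\item[(A3)] $P$ is ergodic, and the law of $(Z_{\le0},Z_{>0})$ under $P$ is absolutely continuous with respect to the product of its two marginals.
\end{itemize}
A law that satisfies (A1) and (A2) is called \emph{quasi-Bernoulli}.

A hidden Markov source is a function of a stationary finite Markov chain. It always satisfies (A1), with $1/C$ the least positive state probability. It satisfies (A2) if all transitions are positive and all letters occur. It satisfies (A3) if the chain is irreducible, because $I(Z_{\le0};Z_{>0})$ is finite.

Condition (A3) also holds if $P$ is $\beta$-mixing, that is, if the law of $(Z_{\le0},Z_{>g})$ approaches the product of its marginals in total variation as $g\to\infty$. To see this, let $N$ be a null set for the product law in (A3). Let $N_g$ consist of the pairs $(z,z')$ such that $(z,wz')\in N$ for some $w$ with $P(Z_1^g=w\mid Z_{>g}=z')>0$. Then $N_g$ is null for the product of the laws of $Z_{\le0}$ and $Z_{>g}$, so $P(N)\le P((Z_{\le0},Z_{>g})\in N_g)\to0$.

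\subsection{Distributed Hypothesis Testing}
\begin{Definition}
A code of length $n$ consists of an encoder $f:\cX^n\to\llbracket1,M_n\rrbracket$ and a decoder $g:\llbracket1,M_n\rrbracket\times\cY^n\to\{H_0,H_1\}$. Its acceptance set is $\cA_n=\{(x,y):g(f(x),y)=H_0\}$. Its Type-I and Type-II errors are $\alpha_n=1-P(\cA_n)$ and $\beta_n=Q(\cA_n)$.
\end{Definition}

\begin{Definition}
A real number $\theta$ is $\epsilon$-achievable at rate $R$ if some codes satisfy $\limsup_n\alpha_n\le\epsilon$ and
\begin{equation}
\limsup_{n}\frac1n\log M_n\le R,\qquad \liminf_{n}\frac1n\log\frac1{\beta_n}\ge\theta.\label{ach}
\end{equation}
The supremum of these numbers is denoted by $\theta_\epsilon(R)$.
\end{Definition}

We often use the diagonal argument: if $\theta-\gamma$ is $(\epsilon+\gamma)$-achievable at rate $R+\gamma$ for all $\gamma>0$, then $\theta$ is $\epsilon$-achievable at rate $R$.

\section{Main result: Optimal error exponent}\label{main}
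\subsection{Definitions}
A \emph{test channel} is a sequence of kernels $W_n$ from $\cX^n$ to finite sets $\mathcal U_n\cup\{\bot\}$. The optional symbol $\bot$ lets the encoder reject $H_0$. Let $U$ be the output, so that $(U,X^n,Y^n)$ has law $W(u|x)P(x,y)$ or $W(u|x)Q(x,y)$. For $u\in\mathcal U_n$ with $P_U(u)>0$, define
\begin{align}
\imath(x;u)&=\log\frac{W(u|x)}{P_U(u)},\qquad
\jmath(u,y)=\log\frac{P_{UY}(u,y)}{Q_{UY}(u,y)},\notag\\
\Lambda_t(u,y)&=\sum_{v\in\mathcal U_n}\min\Big\{P_U(v),\frac{e^{t}Q_{UY}(v,y)}{P_{Y|U}(y|u)}\Big\}.\label{Lambda}
\end{align}
The last two quantities are needed only when $P_{UY}(u,y)>0$. Note that $\Lambda_t\le1$ and that $\Lambda_t$ is nondecreasing in $t$. Let $G_n(r,t)$ be the event that $U\ne\bot$ and
\begin{equation}
\jmath(U,Y^n)\ge t,\qquad \imath(X^n;U)+\log\Lambda_t(U,Y^n)\le r.\label{G}
\end{equation}

For a test channel that does not use $\bot$, put $\imath(u;y)=\log[P_{Y|U}(y|u)/P_Y(y)]$. As in~\cite{HanBook}, an overline denotes the limit superior in $P$-probability of a density divided by $n$, and an underline denotes the limit inferior. The densities associated with $I(\bX;\bU)$, $I(\bU;\bY)$, $I(\bX;\bU|\bY)$, and $D(P_{\bU\bY}\|Q_{\bU\bY})$ are $\imath(x;u)$, $\imath(u;y)$, $\imath(x;u)-\imath(u;y)$, and $\jmath(u,y)$, respectively.

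\subsection{Optimal error exponent for general sources}
\begin{theorem}\label{th1}
Consider general finite-alphabet sources, $R\ge0$, and $\epsilon\in[0,1)$. Then $\theta$ is $\epsilon$-achievable at rate $R$ if and only if some test channel satisfies, for all $\gamma>0$,
\begin{equation}
\liminf_{n\to\infty}P\big(G_n(n(R+\gamma),n(\theta-\gamma))\big)\ge1-\epsilon.\label{cond}
\end{equation}
\end{theorem}

The first inequality in~\eqref{G} controls the decision error. In the second, $-\log\Lambda_t$ is the number of nats that binning can save. Keeping only one side of the minimum in~\eqref{Lambda} gives $\Lambda_t\le1$ or $\Lambda_t\le e^tQ_Y(y)/P_{Y|U}(y|u)$, and hence the following bounds.

\begin{corollary}\label{cor}
Take a test channel that does not use $\bot$. If $\overline I(\bX;\bU)\le R$, then $\theta_0(R)\ge\underline D(P_{\bU\bY}\|Q_{\bU\bY})$. If $P_{Y^n}=Q_{Y^n}$ for all $n$, then
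\begin{equation}
\theta_0(R)\ge\min\big\{R-\overline I(\bX;\bU|\bY),\ \underline D(P_{\bU\bY}\|Q_{\bU\bY})\big\}.\label{simple}
\end{equation}
\end{corollary}

Since $0\le\overline I(\bX;\bU|\bY)\le\overline I(\bX;\bU)-\underline I(\bU;\bY)$, each term of~\eqref{simple} is at least the corresponding term of~\eqref{adm}. Both gains can be strict. Let $\bX$ be an equal mixture of two i.i.d. binary sources with entropies $h<\log2$ and $\log2$. Let $\bY=\bX$ under $H_0$, and let $\bY$ be an independent copy under $H_1$. For $\bU=\bX$, \eqref{adm} equals $\min\{R,h\}-(\log2-h)$, whereas \eqref{simple} equals $\min\{R,h\}$. The latter is optimal by Theorem~\ref{th1}, because here $\jmath(u,y)\le\min\{-\log P_Y(y),-\log P_U(u)\}$ for the test channel $U=f(X^n)$ used in its converse.

Optimizing the test channel in~\eqref{adm} does not close the gap in general. For independent uniform bits against uniform bits that differ with probability $q$, Stein's lemma gives $\theta_0(\log2)=-\frac12\log(4q(1-q))$. This is unbounded as $q\to0$, while \eqref{adm} is at most $\log2$.

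\subsection{Optimal error exponent for stationary sources}
As is usual for an information-spectrum formula, Theorem~\ref{th1} has a short converse and does not reveal how the exponent varies with $\epsilon$. Our second theorem answers this question under (A1)--(A3). Let
\[
\mathcal F_g=\sigma(\bX,Z_{\le-g}),\qquad \cT=\bigcap_{g\ge0}\mathcal F_g.
\]
The \emph{phase} is the random measure $\Pi=P(\,\cdot\mid\cT)$. It records what the remote past of $\bY$ still tells an observer who knows all of $\bX$. Lemma~\ref{structure} shows that, under (A3), $\Pi$ is conditionally uniform given $\bX$ on a set $\Phi(\bX)$ of $d$ measures, where $d$ is a finite constant determined by $P$. For example, if $\bY$ is i.i.d. uniform on $\mathbb Z_d$ and $X_t=Y_t-Y_{t-1}$, there is one phase for each value of $Y_0$.

For an encoder $f$, let $\jmath_f=\jmath(U,Y^n)$ with $U=f(X^n)$. Arrange the $d$ numbers $\int\jmath_f\,d\pi$, $\pi\in\Phi(\bX)$, as $D_f^{(1)}\ge\dots\ge D_f^{(d)}$.

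\begin{theorem}\label{th2}
Let $P$ and $Q$ be stationary and satisfy (A1)--(A3), and let $R>0$. For each $k\in\llbracket1,d\rrbracket$, the limit
\begin{equation}
\Theta_k(R)=\lim_{n\to\infty}\frac1n\max_{f:\,M_n\le e^{nR}}\E_P\big[D_f^{(k)}\big]\label{Theta}
\end{equation}
exists. For every $\epsilon\in[0,1)$,
\begin{equation}
\theta_\epsilon(R)=\Theta_{\lceil(1-\epsilon)d\rceil}(R).
\end{equation}
\end{theorem}

The encoder does not see the phase, and it must serve enough phases to meet the Type-I constraint. Theorem~\ref{th2} shows that abandoning whole phases is the only way to profit from a positive $\epsilon$. In particular, the strong converse holds when $d=1$.

The definition in~\cite{ADM} has $\epsilon=0$ and a limit superior for the exponent in~\eqref{ach}. Under that convention, our proofs give Theorem~\ref{th1} with a limit superior in~\eqref{cond}, and they give Theorem~\ref{th2} unchanged.

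\section{Proof of Theorem~\ref{th1}}\label{proof1}
Achievability rests on the following finite-length bound. Its proof combines spectrum slicing~\cite{HanBook}, rejection sampling (cf.~\cite{HJMR}), and a likelihood-ratio test on the whole bin, an approach studied for i.i.d. sources in~\cite{WK}.

\begin{lemma}\label{oneshot}
Fix $n$, a test channel, $r\ge0$, $t\in\mathbb R$, and $s>0$. Put $L_n=n\log|\cX|+2s+2$. There is a code with
\begin{align*}
M_n&\le1+L_n\lceil e^{r+3s}\rceil,\qquad \beta_n\le4L_ne^{1+s-t},\\
\alpha_n&\le1-P(G_n(r,t))+(L_n+13)e^{-s}.
\end{align*}
\end{lemma}

Taking $r=n(R+\gamma)$, $t=n(\theta-\gamma)$, and $s=\sqrt n$, the diagonal argument shows that \eqref{cond} is sufficient. We now prove the lemma.

\subsection{Coding scheme}
Call $\lceil\imath(x;u)\rceil$ the \emph{level} of $(x,u)$. Let $\mathcal L$ be the set of integers in $[-s,n\log|\cX|+s+1]$, so that $|\mathcal L|\le L_n$. The event $\imath(X^n;U)<-s$ has probability at most $e^{-s}$. So does the event $\imath(X^n;U)>n\log|\cX|+s$, because $\imath(x;u)\le-\log P_X(x)$. Thus
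\begin{equation}
P(U\neq\bot,\ \text{level}\notin\mathcal L)\le2e^{-s}.\label{levels}
\end{equation}
Set $\rho_\ell(x,u)=e^{\imath(x;u)-\ell}\le1$ if $(x,u)$ has level $\ell$, and $\rho_\ell(x,u)=0$ otherwise, including when $u=\bot$. Let $w_\ell(x)$ be the $W(\cdot|x)$-probability of level $\ell$. Then $\sum_uP_U(u)\rho_\ell(x,u)=e^{-\ell}w_\ell(x)$.

\textit{Random codebook generation:} For each $\ell\in\mathcal L$, draw $N_\ell=\lceil e^{\ell+s}\rceil\le2e^{\ell+s}$ independent words from $P_U$. Give each word an independent bin label, uniform on $B=\lceil e^{r+3s}\rceil$ values.

\textit{Encoder:} Given $x$, choose $\ell\in\mathcal L$ with probability $w_\ell(x)$. Scan codebook $\ell$ in order, keeping a word $u$ with probability $\rho_\ell(x,u)$, and stop at the first word kept. Send $\ell$ and the label of this word. If no level is chosen or no word is kept, send a special message.

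\textit{Decoder:} On the special message, declare $H_1$. Otherwise compute
\[
S_Q=\sum_v\frac{Q_{UY}(v,y)}{P_U(v)},\qquad S_P=\sum_vP_{Y|U}(y|v),
\]
where $v$ runs, with multiplicity, over the words other than $\bot$ in the received bin. Declare $H_0$ if and only if $S_Q\le2e^{-t}S_P$.

\subsection{Error probability analysis}
\textit{Type-I error $\alpha_n$:} Given $x$, a word $u$ of level $\ell\in\mathcal L$ is selected with probability
\[
\big[1-(1-e^{-\ell}w_\ell(x))^{N_\ell}\big]W(u|x)\le W(u|x).
\]
The probability that a level is chosen but no word is kept is at most $\sum_\ell w_\ell(x)\exp(-e^sw_\ell(x))\le L_ne^{-s}$. With~\eqref{levels}, the probability that the special message is sent, or that the selected word violates~\eqref{G}, is therefore at most
\[
1-P(G_n(r,t))+(L_n+2)e^{-s}.
\]

Now let $(x,u,y)$ satisfy~\eqref{G}, with level $\ell$, and suppose that $u$ is selected at position $i$ of the codebook. Its contribution to $S_Q$ is at most $e^{-t}P_{Y|U}(y|u)$. A rejection thus requires the other words of the bin to contribute more than this amount. This implies
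\begin{equation}
\sum_{v}\min\Big\{1,\frac{e^tQ_{UY}(v,y)}{P_U(v)P_{Y|U}(y|u)}\Big\}\ge1,\label{others}
\end{equation}
where the sum omits position $i$. For fixed $(i,u,y)$, Markov's inequality bounds the unconditional probability of~\eqref{others} by
\[
N_\ell\Lambda_t(u,y)/B\le2e^{\imath(x;u)+1+s}\Lambda_t(u,y)/B\le2e^{1-2s}.
\]
Selection at position $i$ requires that the word there equals $u$ and passes its own keeping test. This event has probability $e^{-\ell}W(u|x)$ and is independent of~\eqref{others}. Summing over the $N_\ell$ positions and over $u$, these rejections have total probability at most $4e^{1-s}\le11e^{-s}$. We fix a realization of all the random choices whose Type-I error is at most the average.

\textit{Type-II error $\beta_n$:} The following bound holds for every realization. If $x$ is mapped to the message $(\ell,b)$, that bin contains a word $v$ with $e^{1-\ell}W(v|x)/P_U(v)\ge1$. Multiplying by $Q(x,y)$ and summing gives
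\[
Q\big(f(X^n)=(\ell,b),\,Y^n=y\big)\le e^{1-\ell}S_Q.
\]
On acceptance, the right side is at most $2e^{1-\ell-t}S_P$. The sum of $S_P$ over $b$ and $y$ is at most $N_\ell$. Hence $\beta_n\le\sum_\ell2e^{1-\ell-t}N_\ell\le4L_ne^{1+s-t}$, which proves Lemma~\ref{oneshot}.

\subsection{Converse}
Given a code, take $U=f(X^n)$. Then $\imath(X^n;U)=-\log P_U(U)$, which exceeds $r$ with probability at most $M_ne^{-r}$. A change of measure gives
\begin{equation}
P(\cA_n,\ \jmath_f<t)\le e^t\beta_n.\label{com}
\end{equation}
Since $\Lambda_t\le1$, we get $P(G_n(r,t))\ge1-\alpha_n-e^t\beta_n-M_ne^{-r}$. This implies~\eqref{cond} and completes the proof of Theorem~\ref{th1}.

\section{Proof of Theorem~\ref{th2}}\label{proof2}
The main step converts codes that serve $k$ phases with small probability, at a sparse set of lengths, into codes that serve $k$ phases with probability near one at all large lengths. Expectations are under $P$ unless stated otherwise.

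\subsection{Phases of the null hypothesis}
Part (a) of the next lemma is a probabilistic analogue of the class degree of Allahbakhshi and Quas~\cite{AQ}. Part (b) is a conditional form of the concentration properties studied by Marton and Shields~\cite{MS}.

\begin{lemma}\label{structure}
Assume (A3).

(a) There is an integer $d$ such that, given $\bX$, the phase is uniform on a set $\Phi(\bX)$ of $d$ measures. Almost surely, $\Phi(T\bX)=T\Phi(\bX)$.

(b) There are positive $\kappa_n\to0$ such that $\E|F-\E[F|\cT]|\le n\kappa_n$ for every function $F(X^n,Y^n)$ that changes by at most one when one letter of $Y^n$ is changed.

(c) There are $\eta_L\to0$ such that, for $n>2L$, the conditional laws of $Z_{L+1}^{n-L}$ given $\bX$ and given $X^n$ are at mean total variation distance at most $4\eta_L$.
\end{lemma}

\begin{IEEEproof}
Let $\delta(A;B|S)=\E\|P_{A|B,S}-P_{A|S}\|$. This is the distance between $P_{ABS}$ and $P_{A|S}P_{B|S}P_S$. It is therefore symmetric in $A$ and $B$, and it does not increase when $A$ is replaced by a function of $(A,S)$. The triangle inequality gives
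\begin{align}
\delta(A;B,B'|S)&\le\delta(A;B|S)+\delta(A;B'|B,S),\label{chain}\\
\delta(A;B|S,S')&\le2\delta(A;B|S),\label{double}
\end{align}
where $S'$ is a function of $(B,S)$ or of $(A,S)$.

By (A3), the conditional law of $Z_{>0}$ given $Z_{\le0}$ has a density with respect to the law of $Z_{>0}$. The density given $Z_{1-L}^0$ is its conditional expectation given $(Z_{1-L}^0,Z_{>0})$ under the product law, and so converges to it in $L^1$. The same holds with $X_{\le0}$ in place of $Z_{\le0}$, and with time reversed. By stationarity, some $\eta_L\to0$ bounds all three of
\begin{gather*}
\delta(Z_{\le0};Z_{>L}|Z_1^L),\qquad\delta(X_{\le0};Z_{>L}|X_1^L),\\
\delta(Z_{\le0};X_{>L}|X_1^L).
\end{gather*}
Two applications of~\eqref{double} to the first quantity give
\begin{equation}
\delta(Z_{\le0};Z_{>L}|\bX,Z_1^L)\le4\eta_L.\label{star}
\end{equation}
Note also that $\Pi$ generates $\cT$ up to null sets, and in particular determines $\bX$.

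(a) Fix $L$ with $\eta_L<1/4$, and let $\xi$ be a finite-valued function of $\Pi$. For every $m$, $\xi$ is a function of $(\bX,Z_{\le-m})$. Shifting~\eqref{star} gives
\[
\delta(\xi;Z_{>L-m}|\bX,Z_{1-m}^{L-m})\le4\eta_L.
\]
As $m\to\infty$, martingale convergence shows that $\xi$ can be guessed from $(\bX,Z_{>-m})$ with success probability tending to one. It can thus be guessed from $\bX$ and $L$ letters of $\bY$ with probability at least $1-4\eta_L-o(1)$. Guessing these letters uniformly, we obtain
\[
\E\max_aP(\xi=a|\bX)\ge(1-4\eta_L)|\cY|^{-L}>0.
\]
Let $\xi$ run through refining finite partitions that separate points. The maximum decreases to the largest atom of the conditional law $\nu_{\bX}$ of $\Pi$. Hence $w=\nu_{\bX}(\{\Pi\})$ is positive with positive probability.

Both $\cT$ and $\sigma(\bX)$ are shift-invariant, so $\Pi$ and $\nu_{\bX}$ commute with $T$, and $w$ is invariant. By ergodicity, $w$ is a positive constant. Thus $\nu_{\bX}$ consists of $d=1/w$ equal atoms.

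(b) Let $b_g=\delta(Z_{\le-g};Z_{>0}|\Pi)$. Since $\Pi$ is a function of $(\bX,Z_{\le0})$, \eqref{chain}--\eqref{star} give
\[
b_g\le\E\big\|P_{Z_1^L|\mathcal F_g}-P_{Z_1^L|\cT}\big\|+8\eta_L.
\]
Reverse martingale convergence, followed by $L\to\infty$, shows that $b_g\to0$.

Cut $\llbracket1,n\rrbracket$ into blocks of length $m$, each followed by a gap of length $g$, and a remainder shorter than $m+g$. Given $\Pi$, couple the blocks of $Y^n$ one after another with independent blocks that have the same conditional marginals. With maximal couplings, each pair of blocks differs with probability at most $b_g$, on average over $\Pi$. Let $F'$ be $F$ evaluated at the independent blocks, with a fixed letter elsewhere. Then
\[
\E|F-F'|\le nb_g+ng/m+m+g.
\]
The Efron--Stein inequality gives $\mathrm{Var}(F'|\Pi)\le nm$. Hence $\E|F-\E[F|\cT]|\le2\E|F-F'|+\sqrt{nm}$, uniformly in $F$. Divide by $n$ and let $n$, $m$, and $g$ tend to infinity, in this order.

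(c) By~\eqref{chain}, the mean distance is at most
\[
\delta(Z_{>L};X_{\le0}|X_1^n)+\delta(Z_{\le n-L};X_{>n}|X_{\le n}).
\]
Each term is at most $2\eta_L$ by~\eqref{double}.
\end{IEEEproof}

\subsection{Coding scheme}
Fix $k\in\llbracket1,d\rrbracket$. For an acceptance set $\cA$, let $a(\cA)$ be the $k$-th largest of the numbers $\pi(\cA)$, $\pi\in\Phi(\bX)$. Their average is $P(\cA|\bX)$, so
\begin{equation}
P(\cA|\bX)\le\frac{k-1}{d}+a(\cA).\label{order}
\end{equation}
An \emph{$(R,\theta)$-sequence} is a sequence of codes, defined for infinitely many lengths, that satisfies~\eqref{ach} along these lengths. We call $\theta\ge0$ \emph{weakly achievable} if some $(R,\theta)$-sequence has $\liminf\E\,a(\cA_n)>0$.

The first step is the blowing-up argument of~\cite{AC}, applied within each phase.

\begin{lemma}\label{blow}
The decoders of an $(R,\theta)$-sequence can be changed so that it remains an $(R,\theta)$-sequence and the new acceptance sets $\cA_n'$ satisfy, for all $c>0$,
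\[
P\big(a(\cA_n)\ge c,\ a(\cA_n')<1-c\big)\to0.
\]
\end{lemma}

\begin{IEEEproof}
Let $F(x,y)$ be the Hamming distance from $y$ to $\{y':(x,y')\in\cA_n\}$, with $F=n$ if this set is empty. It depends on $x$ only through the message. Put $\tau=n\sqrt{\kappa_n}$, which is less than $n$ for large $n$, and $\cA_n'=\{F\le\tau\}$.

By (A1) and (A2), changing one letter multiplies the $Q$-probability of a word by at most $C^4/q_0$. A Hamming ball of radius $\tau$ has $e^{o(n)}$ elements. Thus $Q(\cA_n')\le e^{o(n)}Q(\cA_n)$.

If $\E[F|\cT]\ge\tau/2$, then $|F-\E[F|\cT]|\ge\tau/2$ on $\cA_n$. Otherwise the same inequality holds outside $\cA'_n$. Lemma~\ref{structure}(b) gives
\[
\E\min\{\Pi(\cA_n),1-\Pi(\cA_n')\}\le2\sqrt{\kappa_n}.
\]
On the event in the statement, this minimum is at least $c$ for one of the $d$ phases. That event therefore has probability at most $2d\sqrt{\kappa_n}/c$.
\end{IEEEproof}

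These codes may still work only for a small fraction of the sequences $\bX$. The next step removes this restriction by a packing argument in the manner of Ornstein and Weiss~\cite{OW}. The packing must ensure that all its blocks serve the same $k$ phases.

\begin{lemma}\label{amp}
If $\theta$ is weakly achievable, there is an $(R,\theta)$-sequence, defined for all $n$, with
\[
\E\big[(k/d-P(\cA_n|\bX))^+\big]\to0.
\]
\end{lemma}

We construct the codes here and analyze them in the next subsection. Fix $\gamma\in(0,1/4)$. By Lemma~\ref{blow}, there are $c>0$ and infinitely many lengths $m$ with a \emph{short code}, whose acceptance set we denote by $\mathcal B_m$, such that
\begin{gather*}
M_m\le e^{m(R+\gamma)},\qquad Q(\mathcal B_m)\le e^{-m(\theta-\gamma)},\\
P\big(a(\mathcal B_m)\ge1-\gamma^2\big)\ge c.
\end{gather*}

\textit{Choice of the lengths:} Draw $\bX$ from $P$, and draw $\pi_1,\dots,\pi_k$ from $\Phi(\bX)$ uniformly without replacement. By Lemma~\ref{structure}(a), the law $\widehat P$ of $\omega=(\bX,\pi_1,\dots,\pi_k)$ is shift-invariant. The event
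\[
E_m=\{\pi_i(\mathcal B_m)\ge1-\gamma^2\text{ for all }i\}
\]
has probability at least $cd^{-k}$. So does the event $E$ that infinitely many $E_m$ occur.

The set $\Omega_0=\bigcup_{s\ge0}T^{-s}E$ contains its own preimage under $T$, so it is invariant up to a null set. Then $\widehat P(\Omega_0|\bX)$ is an invariant function of $\bX$, and hence constant. It follows that $\widehat P_0=\widehat P(\,\cdot\,|\Omega_0)$ is shift-invariant and gives $\bX$ its original law.

Choose $s_0$ with $\widehat P_0(\bigcup_{0\le s<s_0}T^{-s}E)>1-\gamma^2$. Choose $m_0\ge s_0/\gamma$ so large that
\begin{equation}
2h_b(1/m_0)+(2/m_0)\log C\le\gamma,\label{m0}
\end{equation}
where $h_b$ is the binary entropy. By the definition of $E$, there is a finite set $\mathcal M$ of available lengths, all at least $m_0$, such that
\[
H=\bigcup_{0\le s<s_0}\ \bigcup_{m\in\mathcal M}T^{-s}E_m
\]
has $\widehat P_0(H)\ge1-\gamma^2$. Finally, choose $L$ with $4\eta_L\le\gamma$.

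A \emph{packing} $\mathcal I$ is a family of disjoint intervals of $\llbracket L+1,n-L\rrbracket$ with lengths in $\mathcal M$. Let $\cA(\mathcal I)$ be the event that the intervals of $\mathcal I$ on which the short codes accept have total length at least $(1-4\gamma)n$. It depends only on $Z_{L+1}^{n-L}$.

\textit{Encoder:} Given $x^n$, choose a packing that maximizes $P(\cA(\mathcal I)|X^n=x^n)$, or the empty packing if $P(x^n)=0$. Send the packing and the short-code message for each of its intervals.

\textit{Decoder:} Run the short decoders, and declare $H_0$ if and only if $\cA(\mathcal I)$ occurs.

\subsection{Error probability analysis}
\textit{Type-I error:} We associate a packing $\mathcal I(\omega)$ with each $\omega$. Start at $t=L$, and repeat the following while $t+s_0+\max\mathcal M\le n-L$. If $T^t\omega\notin H$, increase $t$ by one. Otherwise take the first pair $(s,m)$ with $s<s_0$, $m\in\mathcal M$, and $T^{t+s}\omega\in E_m$. Select the interval $\llbracket t+s+1,t+s+m\rrbracket$ and move to $t+s+m$.

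The waits $s$ waste at most $ns_0/m_0\le\gamma n$ positions. By stationarity and Markov's inequality, with $\widehat P_0$-probability at least $1-\gamma$, at most $\gamma n$ times $0\le t<n$ have $T^t\omega\notin H$. For such $\omega$ and large $n$, the packing covers at least $(1-3\gamma)n$ positions.

Fix such an $\omega$. Under each of its measures $\pi_i$, every selected interval is rejected with probability at most $\gamma^2$. The rejected length thus exceeds $\gamma n$ with $\pi_i$-probability at most $\gamma$. Since each $\pi_i$ has weight $1/d$, the fixed event $\cA(\mathcal I(\omega))$ has probability at least $k/d-\gamma$ under $P(\,\cdot\,|\bX)$.

The mean shortfall of this probability below $k/d$ is therefore at most $2\gamma$ under $\widehat P_0$. Lemma~\ref{structure}(c) is uniform over events, so replacing $P(\,\cdot\,|\bX)$ by $P(\,\cdot\,|X^n)$ adds at most $\gamma$. Replacing $\mathcal I(\omega)$ by the encoder's packing can then only reduce the shortfall. A second use of Lemma~\ref{structure}(c) gives
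\[
\E\big[(k/d-P(\cA_n|\bX))^+\big]\le4\gamma.
\]

\textit{Rate and Type-II error:} A packing is determined by its sets of left and right endpoints, each of size at most $n/m_0$. There are thus at most $e^{2nh_b(1/m_0)}$ packings, and \eqref{m0} gives $M_n\le e^{n(R+2\gamma)}$.

If the decoder accepts, some packing of total length at least $(1-4\gamma)n$ is accepted on all its intervals. For a fixed packing, we apply (A1) at the endpoints and sum over the gaps. This bounds the $Q$-probability by $C^{2n/m_0}$ times the product of the Type-II errors of the short codes. The union bound and~\eqref{m0} give
\[
\beta_n\le e^{-n((1-4\gamma)\theta-2\gamma)}.
\]
Letting $\gamma\to0$ slowly with $n$ proves Lemma~\ref{amp}.

\subsection{Identification of the exponent}
Let $\theta^*\ge0$ be the supremum of the weakly achievable values. Take any $\epsilon$ with $\lceil(1-\epsilon)d\rceil=k$, so that $(k-1)/d<1-\epsilon\le k/d$. By~\eqref{order}, every $\epsilon$-achievable $\theta\ge0$ is weakly achievable. By Lemma~\ref{amp}, every weakly achievable $\theta$ is $\epsilon$-achievable. Thus $\theta_\epsilon(R)=\theta^*$. It remains to show that the sequence in~\eqref{Theta} tends to $\theta^*$.

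\textit{Lower bound:} Let $\theta$ be weakly achievable. By~\eqref{order}, the codes of Lemma~\ref{amp} satisfy $a(\cA_n)\ge1/(2d)$ with probability tending to one. After applying Lemma~\ref{blow}, we have $\E\,a(\cA_n)\to1$. We use these codes on the first $\lfloor(1-\gamma)n\rfloor$ letters only. Since $R>0$, we then have $M_n\le e^{nR}$ for large $n$.

Put $t=n((1-\gamma)\theta-\gamma)^+$, so that $te^t\beta_n=o(n)$. Pointwise,
\[
\jmath_f\ge t\,1_{\cA_n}-\Delta,\qquad \Delta=t\,1\{\cA_n,\ \jmath_f<t\}+\jmath_f^-\ge0.
\]
Since $P(\jmath_f<-s)\le e^{-s}$, the negative part satisfies $\E\,\jmath_f^-\le1$. With~\eqref{com}, this gives $\E\Delta=o(n)$. Integrating under each phase and taking the $k$-th largest value,
\[
\E D_f^{(k)}\ge t\,\E\,a(\cA_n)-d\,\E\Delta=t-o(n).
\]
Letting $\gamma\to0$, the limit inferior in~\eqref{Theta} is at least $\theta^*$.

\textit{Upper bound:} Suppose that, for some $\theta\ge0$ and $\gamma>0$, encoders with $M_n\le e^{nR}$ satisfy $\E D_f^{(k)}\ge n(\theta+\gamma)$ for infinitely many $n$. Take $\cA_n=\{\jmath_f\ge n\theta\}$, so that $\beta_n\le e^{-n\theta}$. By (A2), $\jmath_f\le nK$ with $K=1+\log(C/q_0)$. Hence $\jmath_f\le n\theta+nK1_{\cA_n}$, and
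\[
D_f^{(k)}\le n\theta+nK\,a(\cA_n).
\]
This gives $\E\,a(\cA_n)\ge\gamma/K$, so $\theta$ is weakly achievable. The limit superior in~\eqref{Theta} is thus at most $\theta^*$, which proves Theorem~\ref{th2}.

\section{Examples}\label{examples}
\subsection{i.i.d. sources}
The full minimum in~\eqref{Lambda} yields more than Corollary~\ref{cor}. Let $P_n=p^n$ and $Q_n=q^n$, and extend $p$ and $q$ to $(V,X,Y)$ by a common channel from $X$ to a finite-valued $V$. Let $\mathcal P$ be the set of laws $\tilde p$ with $\tilde p_{VX}=p_{VX}$ and $\tilde p_Y=p_Y$. Information measures carry a tilde when computed under $\tilde p$, and are otherwise computed under $p$. With $\inf\emptyset=\infty$, put
\begin{align*}
E_0&=\min_{\tilde p\in\mathcal P:\ \tilde p_{VY}=p_{VY}}D(\tilde p\|q),\\
E^*&=\inf_{\substack{\tilde p\in\mathcal P:\\ \tilde I(V;Y)<I(V;X)-R}}D(\tilde p\|q)+R-I(V;X|Y).
\end{align*}

\begin{Proposition}
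Let $V^n$ be the output of the memoryless channel. Let $U=V^n$ if the type of $(V^n,X^n)$ is within $n^{-1/3}$ of $p_{VX}$, and $U=\bot$ otherwise. This test channel satisfies~\eqref{cond} with $\epsilon=0$ for every real $\theta\le\min\{E_0,E^*\}$.
\end{Proposition}

\begin{IEEEproof}
We have $P(U=\bot)\to0$. With probability tending to one, $P_U(U)$ and $P_{UY}(U,Y^n)$ are therefore within a factor two of their memoryless counterparts. Hence $\frac1n\imath(X^n;U)$, $-\frac1n\log P_{UY}$, and $-\frac1n\log P_{Y|U}$ converge in probability to $I(V;X)$, $H(V,Y)$, and $H(Y|V)$. Counting sequences by type,
\[
Q_{UY}(v,y)\le\sum_{\tilde p}e^{-n(D(\tilde p\|q)+\tilde H(V,Y))}.
\]
Here $\tilde p$ runs over the joint types that agree with $(v,y)$ and have $\tilde p_{VX}$ within $n^{-1/3}$ of $p_{VX}$. Compactness and lower semicontinuity of the divergence give $\jmath\ge n(\theta-\gamma)$ with probability tending to one.

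For each $\tilde p$, at most $e^{n\tilde H(V|Y)}$ words $v$ are compatible with $y$, and each has $P_U(v)\le e^{-n\tilde H(V)}$. So, with probability tending to one,
\[
\Lambda_{n\theta}\le\max_{\tilde p}e^{-n\max\{\tilde I(V;Y),\,D(\tilde p\|q)+I(V;Y)-\theta\}+o(n)},
\]
where $\tilde p$ ranges over a vanishing neighborhood of $\mathcal P$. On $\mathcal P$, the inner maximum is at least $I(V;X)-R$, because $\theta\le E^*$. Lower semicontinuity gives the second inequality in~\eqref{G}.
\end{IEEEproof}

For $R\ge I(V;X)$, this recovers Han's exponent~\cite{Han87}. For $I(V;X|Y)<R<I(V;X)$, it recovers~\cite[Theorem~1]{KW}, and hence the binning exponent of~\cite{SHA}.

\subsection{Stationary and ergodic sources}
At $\epsilon=0$, the formula of~\cite{AC} needs neither mixing nor positivity. Let $D_n$ be the maximum of $D(P_{f(X^n)Y^n}\|Q_{f(X^n)Y^n})$ over encoders with $M_n\le e^{nR}$.

\begin{Proposition}\label{erg}
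If $P$ is stationary and ergodic, $Q$ is stationary and satisfies (A1), and $R>0$, then
\begin{equation}
\theta_0(R)=\lim_{n\to\infty}\frac{D_n}n=\sup_{m\ge1}\frac{D_m-\log C}{m}.\label{ac}
\end{equation}
\end{Proposition}

\begin{IEEEproof}
For any code, data processing shows that the divergence is at least $(1-\alpha_n)\log(1/\beta_n)-\log2$. Using codes on the first $\lfloor(1-\gamma)n\rfloor$ letters and letting $\gamma\to0$ gives $\theta_0(R)\le\liminf D_n/n$.

Conversely, fix an encoder $f$ of length $m$ that attains $D_m$. Let $\varphi=\min\{\jmath_f,K\}$ for a constant $K$, with $\varphi=-\infty$ outside the support of $P_{UY}$. Then $\E_Qe^\varphi\le1$. Since $T^m$ need not be ergodic, we use Gallager's method of staggered blocks~\cite[Sec.~9.8]{Gal}. We apply $f$ to the $Nm$ blocks that start after the positions
\[
s(Nm+1)+im,\qquad0\le s<m,\quad0\le i<N.
\]
Let $\bar\varphi$ be the ergodic average of $\varphi$ under $T^m$. For each $s$, the average of $\varphi$ over the $N$ corresponding blocks converges in $L^1(P)$ to $\bar\varphi\circ T^s$. The mean of these $m$ limits is $T$-invariant, and so equals $\E\varphi$.

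The decoder accepts when the sum of $\varphi$ over all blocks is at least $Nm(\E\varphi-\gamma)$. The Type-I error vanishes. By (A1) and Markov's inequality, the Type-II error is at most $C^{Nm+m}e^{-Nm(\E\varphi-\gamma)}$. The total length is $Nm^2+m$. Letting $N\to\infty$, $\gamma\to0$, and $K\to\infty$ gives $\theta_0(R)\ge(D_m-\log C)/m$. The two bounds together prove~\eqref{ac}.
\end{IEEEproof}

\subsection{Positive hidden Markov sources}
\begin{Proposition}
If $P$ and $Q$ are both stationary and quasi-Bernoulli, then (A3) holds and $d=1$. Hence, for $R>0$, $\theta_\epsilon(R)$ equals~\eqref{ac} for every $\epsilon\in[0,1)$.
\end{Proposition}

\begin{IEEEproof}
Let $C$ be the constant for $P$. The law of $(Z_{\le-m},Z_{>-m})$ has a density in $[C^{-1},C]$ with respect to the product of its marginals. Given $\bX$, it therefore has a density in $[C^{-2},C^2]$ with respect to a product law. For $A\in\cT$ and $B\in\sigma(Z_{>-m})$, this yields
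\[
P(A\cap B|\bX)\ge C^{-6}P(A|\bX)P(B|\bX).
\]
Let $B$ approximate $A^c$ as $m\to\infty$. Then $P(A|\bX)\in\{0,1\}$, so $\cT=\sigma(\bX)$ up to null sets. The same argument without $\bX$ shows that the past tail is trivial, so $P$ is ergodic.
\end{IEEEproof}

Hidden Markov correlation models were proposed as future work in~\cite{ADM}. The proposition covers, for instance, uniform i.i.d. bits observed through one of two Gilbert--Elliott channels whose transition and crossover probabilities lie in $(0,1)$.

\subsection{Markov sources with several phases}
Finally, we show that every step allowed by Theorem~\ref{th2} can occur. Let $p$ and $q$ be laws of a finite-valued pair $(A,B)$, with $p_A=q_A$ and $q$ positive. Let $E_{p,q}(R)$ be the optimal exponent of the corresponding i.i.d. problem. It does not depend on $\epsilon$, by the strong converse of~\cite{AC}.

Let $X_t=(A_t(c))_{c\in\mathbb Z_d}$, where all entries are independent with law $p_A$. Let $Y_t=(J_t,B_t)$, where the selector process $J_t\in\mathbb Z_d$ is independent of $\bX$.
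\begin{itemize}
\item Under $H_0$, $J_t=J_0+t$ with $J_0$ uniform, and the $B_t$ are drawn independently from $p(\,\cdot\,|A_t(J_t))$.
\item Under $H_1$, the $J_t$ are i.i.d. uniform, and the $B_t$ are drawn independently from $q(\,\cdot\,|A_t(J_t))$.
\end{itemize}
Then $P$ is an irreducible Markov chain whose phases correspond to the $d$ values of $J_0$, and $Q$ is i.i.d. and positive.

\begin{Proposition}
For these sources, $R>0$, and $\epsilon\in[0,1)$,
\begin{equation}
\theta_\epsilon(R)=\log d+E_{p,q}\Big(\frac{R}{\lceil(1-\epsilon)d\rceil}\Big).\label{steps}
\end{equation}
\end{Proposition}

\begin{IEEEproof}
Put $k=\lceil(1-\epsilon)d\rceil$. The $d$ sequences $A^{[c]}=(A_t(c+t))_{t=1}^n$ are independent. For achievability, encode $k$ of them at rate $R/k$ each. The decoder accepts if $J_t=c+t$ for all $t$, for one of these $k$ values of $c$, and the test for $A^{[c]}$ accepts. The Type-I error tends to $1-k/d\le\epsilon$. Each selector sequence has $Q$-probability $d^{-n}$, which gives the exponent in~\eqref{steps}.

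For the converse, let $\theta$ be $\epsilon$-achievable and $U=f(X^n)$. Let $\imath_c$ be the information density of $(A^{[c]},U)$. For each set $S$ of $k$ indices, independence gives
\[
\E\Big[P_U(U)\prod_{c\in S}e^{\imath_c}\Big]\le\sum_{u,(a_c)}P_U(u)\prod_{c\in S}P(a_c|u)=1.
\]
Also, $-\log P_U(U)\le n(R+\gamma/2)$ with probability tending to one. Hence $\sum_{c\in S}\imath_c\le n(R+\gamma)$ for all such $S$, with probability tending to one. In that case, at most $k-1$ indices have $\imath_c>n(R+\gamma)/k$.

Now $J_0$ is uniform and independent of $X^n$, and $1-\epsilon>(k-1)/d$. For each large $n$, there is thus an index $c$ for which
\[
P\big(\cA_n,\ \imath_c\le n(R+\gamma)/k\ \big|\ J_0=c\big)
\]
is at least a fixed positive constant. We use $P_{U|A^{[c]}}$ as a test channel for the i.i.d. pair $(p,q)$. Under $q$, the acceptance event has probability at most $d^n\beta_n$. As in~\eqref{com}, the probability of acceptance together with $\jmath<n(\theta-\log d-\gamma)$ tends to zero.

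Theorem~\ref{th1}, with $\Lambda_t\le1$, now shows that $\theta-\log d-\gamma$ is $\epsilon'$-achievable for $(p,q)$ at rate $(R+\gamma)/k$, for some $\epsilon'<1$. The i.i.d. strong converse and the diagonal argument give $\theta-\log d\le E_{p,q}(R/k)$.
\end{IEEEproof}

The function $E_{p,q}$ is nondecreasing, is concave by time sharing, and reaches $D(p\|q)$. The $d$ steps in~\eqref{steps} are therefore distinct whenever $E_{p,q}(R)<D(p\|q)$. The formula is single-letter when $q=p_Ap_B$, by~\cite{AC}. It is also single-letter when $p$ is a product law, since $E_{p,q}$ then equals Han's exponent~\cite[Theorem~1]{WW}.

\section{Conclusion}
We characterized the optimal Type-II exponent of DHT for general finite-alphabet sources, through a bound that dominates that of~\cite{ADM} for every test channel. For stationary sources that satisfy (A1)--(A3), a finite number of phases governs the dependence on the Type-I error level. Two questions remain open here: whether Theorem~\ref{th2} holds without the positivity condition (A2), and what replaces the phases for ergodic sources outside (A3).

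\end{document}
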